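# Consensus over State-Dependent Networks with Noisy Links: Optimal Time and Exact Connectivity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** – *We study how fast $m$ agents can agree over a noisy time-varying directed network when any protocol is allowed. Each agent transmits a bounded signal and observes only a weighted average of signals, with unknown weights and additive Gaussian noise. The network is strongly connected over each window of $B$ steps, and it may depend on the transmitted signals. For a fixed accuracy, noise level and (small) link weight threshold, and for $B$ at most of order $\exp(m^{1/3})$, we show that the optimal worst-case consensus time is of order $m^2B^2\log m$. Without noise, order $mB$ suffices. For $m\ge4$ and windows of varying lengths $B_r$, we show that almost sure consensus can be guaranteed if and only if $\sum_r 1/B_r=\infty$. This condition is necessary even for doubly stochastic networks that are fixed in advance.*

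**Keywords:** Consensus, time varying network, noisy links, convergence time, lower bounds.

## 1 Introduction

Agreement on a common value underlies many methods for distributed estimation, optimization and control. When the links are noisy, the usual remedy is to damp the incoming values by a diminishing stepsize. Touri and Nedić [17] proved that this leads to a random consensus almost surely, provided that the weights are doubly stochastic and the network is connected over every window of $B$ steps. Results of this kind describe one algorithm, and they leave two questions about the network itself. How much time does the noise cost the best possible algorithm? How rarely may the network be connected before every algorithm fails?

In this paper, we answer both questions in the observation model on which the algorithm of [17] operates. Each agent sees one noisy weighted average per step, and it does not know the weights or the senders. We take the noise to be Gaussian and the transmitted signals to be bounded. Otherwise, the agents are unrestricted: they may use coding, unlimited memory and private randomization. The topology may react to the signals, as it does when the links of mobile agents depend on their states.

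Our main result is that the optimal worst-case time for $m$ agents to agree to a fixed accuracy is of order
$$\frac{\sigma^2}{\eta^2}\,m^2B^2\log m .$$
Here $\eta\le1/8$ is the weight that a link must have to count for connectivity, $\sigma\ge\eta$ is the noise level, and $\sigma^2B/\eta^2\le\exp(m^{1/3})$. Without noise, flooding takes $O(mB)$ steps. Thus, up to a logarithm, *noise squares the consensus time*. A simple threshold protocol attains the bound and also approximates the average. In contrast, the linear algorithm needs at least order $m^3B^2$ steps for every deterministic choice of a common stepsize.

The lower bound is the main part of the work. Counting the information that crosses a cut gives only $mB^2$ steps, after which the agents on the far side may jointly hold enough evidence. We show that a strongly connected network can keep them from pooling this evidence. The network that does so depends on the signals, is not doubly stochastic, and has some weights below $\eta$. For networks fixed in advance, we obtain the factor $B^2$ but do not determine the dependence on $m$.

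Our second result concerns windows of lengths $B_1,B_2,\dots$ and $m\ge4$ agents. If $\sum_r1/B_r=\infty$, the agents can converge almost surely to the exact average on every such network. Otherwise, no protocol can guarantee even a random consensus in the sense of [17].

The work closest to the second result is that of Chen, Wang, Chen and Yin [3]. For the linear algorithm on balanced graphs, with windows of length about $k^\delta$ at time $k$, they found the critical exponent $\delta=1/2$. Our series test recovers this exponent and applies to all protocols and to unbalanced graphs. Without noise, the window lengths are irrelevant to convergence for doubly stochastic weights bounded away from zero [18].

Closest to the first result are the bounds for agents that hear a uniformly random, unidentified sender through noise. There, broadcast needs at least order $m$ rounds [2], while consensus needs only order $\log m$ rounds [4]. Quadratic lower bounds are known in noiseless networks for restricted algorithms, namely smooth memoryless averaging [14] and token forwarding against an adaptive network [5]. Unlike these, our quadratic bound places no restriction on the computations of the agents. It also contrasts with static networks with identified links, where coding reduces the cost of noise to logarithmic factors [15].

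Also related are the stochastic approximation methods of [7, 6, 9, 16], the noiseless averaging bounds of [12], the results for static noisy networks in [13, 19], and the dynamic network model of [10]. We borrow three ideas. The hiding of rare signals in noise appears in [2] and in covert communication [1]. Our series test uses an argument of Kakutani type [8]. The reduction of averaging to flooding follows [11].

The paper has three more sections. Section 2 sets up the model and analyzes a flooding routine. Section 3 gives the upper bound, the lower bounds and the connectivity threshold. Section 4 lists the remaining questions.

**Notation and Basic Notions.** A matrix is *stochastic* if it is nonnegative and its rows sum to 1, and *doubly stochastic* if its columns do as well. The $i$th unit vector is $e_i$, and $\bar x$ is the average of the entries of $x$. Logarithms are natural. Two probability measures are *equivalent* if they have the same null sets.

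## 2 Distributed Model

This section specifies the protocols, the networks and the noise.

### 2.1 Problem Formulation

There are $m$ agents. Agent $i$ has an initial value $x_i(0)\in[0,1]$ and a private random seed, and the seeds are independent. At time $k=0,1,\dots$, agent $i$ transmits a signal $s_i(k)\in[0,1]$ and receives
$$y_i(k)=\sum_{j=1}^m w_{ij}(k)s_j(k)+\xi_i(k), \tag{1}$$
where $\xi_i(k)$ is the total noise in its incoming information.

A *protocol* specifies the signal $s_i(k)$ and the estimate $x_i(k)$ as measurable functions of $x_i(0)$, the seed of agent $i$, and $y_i(0),\dots,y_i(k-1)$. These functions may depend on $i$, on $k$ and on all the parameters below, but not on the weights. Some bound on the signals is needed, since otherwise the noise could be removed by scaling. Apart from this bound, the algorithm of [17] is the protocol
$$s_i(k)=x_i(k),\qquad x_i(k+1)=(1-\alpha_k)x_i(k)+\alpha_ky_i(k). \tag{2}$$

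Time is divided into consecutive *windows* of lengths $B_1,B_2,\dots$, and $k_r$ denotes the first time of window $r$. We fix $\eta\in(0,1/2]$ and impose the following conditions on the matrices $W(k)=[w_{ij}(k)]$.

**Assumption 1.** *Each $W(k)$ is stochastic, with diagonal entries at least $\eta$. It is a function of the signal vectors $s(0),\dots,s(k)$ and of a random seed that is independent of the agents' seeds.*

**Assumption 2.** *For every window, the links $(j,i)$ such that $w_{ij}(k)\ge\eta$ at some time $k$ in the window form a strongly connected graph.*

A network satisfying both assumptions is *admissible*. It is *prescribed* if $\{W(k)\}$ is a deterministic sequence.

Fix $\epsilon\in(0,1/4)$. The agents are in *$\epsilon$-consensus* if all their estimates are within $\epsilon$ of a common point of $[\min_ix_i(0),\max_ix_i(0)]$. A protocol *succeeds in $N$ windows* on a class of networks if, for every initial vector and every network in the class, the agents are in $\epsilon$-consensus at time $k_{N+1}$ with probability at least $3/4$. When $B_r=B$ for all $r$, we let $T^*$ be the smallest value of $NB$ for which some protocol succeeds on all admissible networks.

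Our bounds are expressed through the quantity
$$H_N=\sum_{r=1}^N\frac1{B_r}.$$

### 2.2 Link Noise

The next assumption is in force throughout the paper.

**Assumption 3.** *The variables $\xi_i(k)$ are Gaussian with mean zero and variance $\sigma^2>0$. They are independent of each other and of all seeds.*

In the networks built in Sections 3.2 and 3.3, every agent always gives weight at least $\eta$ to some other agent. There, $\xi_i(k)$ can be viewed as the effect of noise of variance at most $\sigma^2/\eta^2$ on that link. We put
$$\rho=\max\{1,\sigma^2/\eta^2\},\qquad \kappa=e^{2\eta^2/\sigma^2}-1 .$$
When $\sigma\ge\eta$, we have $\kappa\le7/\rho$.

Shifting the mean of a noise variable by $u$ multiplies its density by a likelihood ratio with mean 1 and second moment $e^{u^2/\sigma^2}$. Hence, if one or two noise variables are shifted by at most $\eta$ each, the likelihood ratio $\ell$ satisfies
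$$E[\ell]=1,\qquad \mathrm{Var}(\ell)\le\kappa. \tag{3}$$

### 2.3 Preliminary Results

Our protocols are built from the following routine, which we call a *flood*. It runs over consecutive windows whose reciprocal lengths sum to $h$. Some agents start as active. Active agents transmit 1 and remain active, while inactive agents transmit 0. Agent $i$ keeps a sum $Z_i$, initially zero, to which it adds $y_i(k)/B_r$ at each time $k$ of window $r$. At the end of a window, it becomes active if
$$Z_i>\theta,\qquad\text{where }\theta=\frac{\eta h}{4m}.$$
The flood is *correct* if all agents end active when some agent started active, and all agents end inactive otherwise.

**Lemma 1.** *Let Assumptions 1–3 hold, and let $h\ge2m$. Then, the flood is correct on an event that depends only on the noise and has probability at least $1-2m\exp(-h/(32\rho m^2))$.*

*Proof.* The noise part of $Z_i$ is a Gaussian random walk with final variance $\sigma^2h$. By the exponential maximal inequality, all $m$ walks stay in $[-\theta,\theta]$ except with probability $2m\exp(-\theta^2/(2\sigma^2h))$. This gives the stated probability, and we work on this event.

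If no agent starts active, then no threshold is ever crossed. Suppose now that some agent starts active and some agent ends inactive. By Assumption 2, each window contains a link of weight at least $\eta$ from an active agent to an inactive one. Assign the window to the receiver of such a link.

Consider the last window assigned to agent $i$. At its start we have $Z_i\le\theta$, so the noiseless part of $Z_i$ is at most $2\theta$. This part is a sum of nonnegative terms, to which each earlier window $r$ assigned to $i$ has contributed at least $\eta/B_r$. Therefore, the reciprocal lengths of all the windows assigned to $i$ sum to at most $2\theta/\eta+1\le h/m$. Windows are assigned to at most $m-1$ agents, so $h\le(m-1)h/m$, a contradiction. **Q.E.D.**

## 3 Convergence Results

We first bound the consensus time from above and from below, and then turn to almost sure convergence.

### 3.1 Upper Bound

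Repeated floods approximate the maximum or the average of the initial values.

**Proposition 1.** *Let $\delta\in(0,1)$. For an integer $L\ge1$, let $h=32\rho m^2\log(4mL/\delta)$, and suppose that $H_N\ge L(h+1)$. Then, there is a protocol such that, for every initial vector and admissible network, with probability at least $1-\delta$ all estimates at time $k_{N+1}$ are within $\epsilon$ of*

*(a) $\max_ix_i(0)$, if $L\ge\log_2(1/\epsilon)$;*

*(b) $\bar x(0)$, if $L\ge4\epsilon^{-2}\log(4/\delta)$.*

*Proof.* Form $L$ consecutive blocks of windows, each with reciprocal lengths summing to a number in $[h,h+1)$, and run one flood in each block. By Lemma 1, all the floods are correct with probability at least $1-\delta/2$.

For (a), the agents bisect an interval that contains the maximum, beginning with $[0,1]$. An agent starts a flood as active when its initial value exceeds the current midpoint.

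For (b), agent $i$ starts each flood as active with probability $1-e^{-x_i(0)/m}$, independently. Then no agent starts active with probability $e^{-\bar x(0)}$. Agent $i$ outputs
$$-\log\max\{\phi_i,1/e\}, \tag{4}$$
where $\phi_i$ is the fraction of the floods that it ends inactive. The function in (4) is $e$-Lipschitz. By Hoeffding's inequality, the fraction of floods with no initially active agent is within $\epsilon/e$ of $e^{-\bar x(0)}$, except with probability $2\exp(-2L\epsilon^2/e^2)\le\delta/2$. **Q.E.D.**

For fixed $\epsilon$ and $\delta$ and equal windows, this takes $O(\rho m^2B^2\log m)$ steps. No tuning of the linear algorithm matches this dependence on $m$.

**Proposition 2.** *Let $m\ge3$, $\eta\le1/4$ and $B_r=B$. Suppose that algorithm (2), with deterministic stepsizes $\alpha_k\in[0,1]$, succeeds in $N$ windows on all prescribed admissible networks with symmetric matrices. Then, $NB\ge\sigma^2m^3B^2/(120\eta)^2$.*

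*Proof.* In each window, choose a time with the smallest stepsize, and at that time let $W(k)=I-\eta\mathcal L$, where $\mathcal L$ is the Laplacian of the $m$-cycle. At the other times, let $W(k)=I$. Take $x_i(0)=(1+\cos(2\pi i/m))/2$. The range of this vector is at least $3/4$, and its nonconstant part is an eigenvector of $\mathcal L$ with eigenvalue $\lambda\le\min\{4,40/m^2\}$.

The final vector is Gaussian, and it lies in the convex set of $\epsilon$-consensus vectors with probability above $1/2$. By symmetry, its mean lies in this set. Thus, the product of the factors $1-\alpha_k\eta\lambda$ over the chosen times is at most $2/3$, which gives $\sum_k\alpha_k\ge Bm^2/(120\eta)$.

The final average is Gaussian with variance $\sigma^2\sum_k\alpha_k^2/m$. It lies in $[-1/4,5/4]$ with probability at least $3/4$, so this variance is at most 1. The result follows from $NB\ge(\sum_k\alpha_k)^2/\sum_k\alpha_k^2$. **Q.E.D.**

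### 3.2 Lower Bound for Prescribed Networks

From now on, let $m\ge4$. Put $n_0=\lfloor m/2\rfloor$, and split the agents into the *groups* $G_0=\{1,\dots,n_0\}$ and $G_1=\{n_0+1,\dots,m\}$.

Arrange each group in a directed cycle. Let $W^0$ be the matrix in which every agent gives weight $\eta$ to its in-neighbor and $1-\eta$ to itself. In a *switch* $(l,k)$, where $l\le n_0$, agents $l$ and $n_0+l$ exchange their in-neighbors for the single time $k$. This joins the two cycles into one. A *switch network* is a prescribed network that uses $W^0$ except for one switch in each window. It is admissible and doubly stochastic, and each agent always hears exactly one other agent.

Fix a protocol and an initial vector. Let $P$ be the law of the seeds and received values when the switches are chosen uniformly and independently. Let $Q$ be their law when $W(k)=W^0$ for all $k$. Under $Q$, the groups are independent, and the law of each group depends only on its own initial values.

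**Lemma 2.** *The density $D_N$ of $P$ with respect to $Q$ over the first $N$ windows satisfies*
$$E_Q[D_N^2]\le\exp(\kappa H_N/n_0).$$
*If $\sum_r1/B_r<\infty$, then $P$ and $Q$ are equivalent.*

*Proof.* A switch $(l,k)$ shifts the means of $y_l(k)$ and $y_{n_0+l}(k)$. The shifts are determined by the past and have size at most $\eta$. Let $\ell_{l,k}$ be the corresponding likelihood ratio. Then $D_N=\Lambda_1\cdots\Lambda_N$, where $\Lambda_r>0$ is the average of $\ell_{l,k}$ over the $n_0B_r$ possible switches in window $r$.

Under $Q$, the variables $\ell_{l,k}-1$ have zero mean given the past before time $k$. For equal $k$ and different $l$, they are conditionally independent. Hence, they are orthogonal given the past before window $r$. By (3), the conditional mean of $\Lambda_r$ is 1 and its conditional variance is at most $\kappa/(n_0B_r)$. This proves the bound.

If the series converges, then $\{D_N\}$ is a martingale bounded in $L^2(Q)$, so $P$ has the density $\lim_ND_N$ with respect to $Q$. Moreover, both $\sum_r(\Lambda_r-1)$ and $\sum_r(\Lambda_r-1)^2$ converge $Q$-almost surely. Thus, the limit is positive $Q$-almost surely. **Q.E.D.**

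**Proposition 3.** *If a protocol succeeds in $N$ windows on all switch networks, then $H_N\ge m/(111\kappa)$.*

*Proof.* Let the groups have the common initial values $b_0$ and $b_1$, and consider the three cases $(b_0,b_1)=(0,0),(1,1),(0,1)$. Let $q_0$ be the $Q$-probability that agent 1 ends within $\epsilon$ of 0 when $b_0=0$. Let $q_1$ be the $Q$-probability that agent $m$ ends within $\epsilon$ of 1 when $b_1=1$. Since $1-2\epsilon>2\epsilon$, the $Q$-probabilities of $\epsilon$-consensus in the three cases are at most $q_0$, $q_1$ and $2-q_0-q_1$. Their sum is at most 2, while the sum under $P$ is at least $9/4$.

Thus, in one of the cases, the total variation distance between $P$ and $Q$ over $N$ windows is at least $1/12$. This distance is at most $\frac12(E_Q[D_N^2]-1)^{1/2}$. Lemma 2 now gives $\kappa H_N/n_0\ge\log(37/36)\ge1/37$, and we have $n_0\ge m/3$. **Q.E.D.**

### 3.3 Lower Bound for State-Dependent Networks

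We now gain the factor $m\log m$. On this longer time scale, the joint law of a group need not be close to a law that ignores the other group. We will instead keep the agents nearly independent, so that none of them can use the evidence collected by the rest.

In this section, $\eta\le1/8$ and $m\ge\max\{m_0,\kappa\}$, where $m_0$ is a sufficiently large absolute constant. We fix a protocol, and we give all agents in a group the same initial value, either 0 or 1.

**The reference process.** Let $G$ be one of the groups, and let $n\ge m/3$ be its size. Partition $G$ into *cells* of two or three agents. Arrange each cell in a directed cycle, and let $i'$ denote the in-neighbor of $i$ in its cell. The *history* of a cell consists of the seeds and received values of its members. In the reference process, the agents of $G$ follow the protocol and receive
$$y_i(k)=\begin{cases}\frac12s_{i'}(k)+\frac14\big(s_i(k)+z_r\big)+\xi_i(k)&\text{if }k=k_r\text{ for some }r,\\[2pt] \frac12s_{i'}(k)+\frac12s_i(k)+\xi_i(k)&\text{otherwise.}\end{cases} \tag{5}$$

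The numbers $z_r$ are deterministic and are defined recursively. Once $z_1,\dots,z_{r-1}$ are known, so is the law of each $s_i(k_r)$. Let $\mu_r$ be the average of these laws over $i\in G$. With $p=m^{-1/6}<1/2$, put
$$a_r^-=\min\{t:\mu_r([0,t])\ge p\},\qquad a_r^+=\max\{t:\mu_r([t,1])\ge p\},\qquad z_r=\frac{a_r^-+a_r^+}2 .$$
Then $a_r^-\le a_r^+$, and
$$\mu_r([0,a_r^-])\ge p,\qquad \mu_r([a_r^+,1])\ge p,\qquad \mu_r([a_r^-,a_r^+])\ge1-2p. \tag{6}$$
In the reference process, the cells are independent, and nothing depends on the other group.

Define the *core* of $G$ in window $r$ as the set of its agents with $s_i(k_r)\in[a_r^-,a_r^+]$. We say that $G$ is *regular* in window $r$ if its core has at least $n/2$ members and
$$\min_{i\in G}s_i(k_r)\le a_r^-,\qquad \max_{i\in G}s_i(k_r)\ge a_r^+. \tag{7}$$
For a regular group, the values (5) can be produced by a network that is almost strongly connected.

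**Lemma 3.** *Let $G$ be regular in window $r$. Then, there are stochastic rows $w_i(k_r)$, $i\in G$, supported on $G$, for which (1) coincides with (5), and $w_{ii}(k_r)\ge1/8$ and $w_{ii'}(k_r)\ge1/2$. Along links of weight at least $1/8$, every agent of $G$ is reachable from every core agent, and one agent, called the exit of $G$, is reachable from all agents of $G$.*

*Proof.* We omit the indices $k_r$ and $r$. List the group as $i_1,\dots,i_n$, with the core agents $i_1,\dots,i_c$ first and the others in nondecreasing order of $|s_i-z|$. Define predecessors by $\varphi(i_1)=i_c$ and $\varphi(i_l)=i_{l-1}$ for $l\ge2$. The links $(\varphi(i),i)$ form a cycle on the core followed by a path. They have the required reachability properties, with exit $i_n$.

Let $v_i=z+(s_i-s_{\varphi(i)})/2$. If $i$ is in the core, then so is $\varphi(i)$, and $v_i\in[a^-,a^+]$. Otherwise, we have $|s_{\varphi(i)}-z|\le|s_i-z|$, so $v_i$ lies between $z$ and $s_i$. In both cases, (7) shows that $v_i$ is a convex combination of the smallest and the largest signal in $G$. Let $\lambda_i$ be the stochastic vector of this combination, and take the row
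$$w_i=\tfrac12e_{i'}+\tfrac18e_i+\tfrac18e_{\varphi(i)}+\tfrac14\lambda_i .$$
The signal of the predecessor cancels, and $\sum_jw_{ij}s_j=\frac12s_{i'}+\frac14(s_i+z)$. **Q.E.D.**

**The network.** Suppose that both groups are regular in window $r$. We use the rows of Lemma 3 at time $k_r$ and the rows $\frac12e_{i'}+\frac12e_i$ at the other times, with one change for each group. We choose a core agent $i$ of the group and a time $k$ of the window, uniformly and independently. In row $i$ at time $k$, we move the weight $\eta$ from $i'$ to the exit of the other group. We call this a *hit*. It shifts the mean of $y_i(k)$ by at most $\eta$.

The two hits connect the exit of each group to the core of the other, so Assumption 2 holds in this window. From the first window in which some group is not regular, we use a fixed directed cycle on all agents, with weight $1/2$ on each link and on the diagonal. The resulting network is admissible.

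It is convenient to analyze a slightly different process, which we call the *perturbed process*. It follows (5) in all windows, with the two hits added in the windows where both groups are regular. When driven by the same randomness, it coincides with the network up to the first window in which some group is not regular. In the rest of this section, $P$ and $E$ refer to the perturbed process, and $F_r$ is generated by the histories of all cells at the start of window $r$.

Let $g$ be a bounded function of the history of one cell at the end of window $r$. We write $E_r[g]$ and $\mathrm{sd}_r[g]$ for its mean and standard deviation when the cell is run by (5) from its history at the start of the window. These quantities are defined for every such history. Put $\pi=6/n\le1/2$. The next lemma shows that the effect of a hit can be bounded cell by cell.

**Lemma 4.** *For each cell $U$ of $G$, let $0\le g_U\le\tilde g_U$ be bounded functions of the history of $U$ at the end of window $r$. Then,*
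$$E\Big[\prod_Ug_U\,\Big|\,F_r\Big]\le\prod_U\Big((1-\pi)E_r[g_U]+\pi E_r[\tilde g_U]+\pi\sqrt{\kappa/B_r}\;\mathrm{sd}_r[\tilde g_U]\Big).$$

*Proof.* Let
$$\Delta_U=E_r[\tilde g_U]-E_r[g_U]+\sqrt{\kappa/B_r}\;\mathrm{sd}_r[\tilde g_U]\ge0 .$$
The right-hand side of the claim equals $\prod_U(E_r[g_U]+\pi\Delta_U)$. Whether the window has hits is determined by $F_r$. If it has none, the left-hand side is $\prod_UE_r[g_U]$, and we are done.

Otherwise, condition on the hit $(i,k)$ in $G$, and let $U$ be the cell of $i$. For a time $t$ in the window, let $\tilde M(t)$ be the reference mean of $\tilde g_U$ given the history of $U$ before time $t$. Define $M_{U'}(t)$ in the same way from $g_{U'}$, for $U'\ne U$. Let $d(t)$ be the reference standard deviation of $\tilde M(t+1)$ given the history of $U$ before time $t$.

Given the past of the entire network before time $k$, the size of the shift is known, and the cells of $G$ evolve independently for the rest of the window. By (3) and the Cauchy–Schwarz inequality, the shift raises the mean of $\tilde M(k+1)$ by at most $\sqrt\kappa\,d(k)$. Hence, the conditional mean of $\tilde g_U\prod_{U'\ne U}g_{U'}$ is at most
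$$\big(\tilde M(k)+\sqrt\kappa\,d(k)\big)\prod_{U'\ne U}M_{U'}(k).$$
This bound no longer involves the other group. From the start of the window until time $k$, the cells of $G$ follow (5) independently. The mean of the bound is therefore
$$\big(E_r[\tilde g_U]+\sqrt\kappa\,E_r[d(k)]\big)\prod_{U'\ne U}E_r[g_{U'}].$$

By the orthogonality of martingale increments, $\sum_kE_r[d(k)^2]=\mathrm{sd}_r[\tilde g_U]^2$, where the sum is over the window. Thus, the average of $E_r[d(k)]$ over the window is at most $\mathrm{sd}_r[\tilde g_U]/\sqrt{B_r}$. Since the core has at least $n/2$ members, the hit falls in a given cell with probability at most $\pi$. Averaging over $(i,k)$, we obtain
$$E\Big[\prod_Ug_U\,\Big|\,F_r\Big]\le\prod_UE_r[g_U]+\pi\sum_U\Delta_U\prod_{U'\ne U}E_r[g_{U'}]\le\prod_U\big(E_r[g_U]+\pi\Delta_U\big).$$
**Q.E.D.**

Iterating this estimate gives tail bounds like those for independent events.

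**Lemma 5.** *Fix $r^*\le N+1$. For each cell $U$ of $G$, let $A_U$ be an event determined by the history of $U$ at the start of window $r^*$, and let $q_U$ be its reference probability. Let $X$ be the number of these events that occur, and let $R=\exp(144\kappa H_N/n^2)$. Then,*
$$P(X=0)\le\exp\Big(-\frac1R\sum_Uq_U^2\Big),\qquad E[2^X]\le\exp\Big(R\sum_U\sqrt{q_U}\Big). \tag{8}$$

*Proof.* Let $\beta_r=\pi\sqrt{\kappa/B_r}$. Since $\kappa\le m$, we have $\beta_r^2\le324/m\le1/4$. Put $R_r=\exp(4\sum_{t=r}^{r^*-1}\beta_t^2)$, so that $R_1\le R$ and $R_{r^*}=1$. Let $Y_U(r)$ be the reference probability of $A_U$ given the history of $U$ at the start of window $r$. We claim that
$$\prod_U\Big(1-\frac{Y_U(r)^2}{R_r}\Big)\qquad\text{and}\qquad\prod_U\Big(1+R_r\sqrt{Y_U(r)}\Big),\qquad r=1,\dots,r^*, \tag{9}$$
are supermartingales under $P$. For a given cell and $r<r^*$, write $Y=Y_U(r)$, $Y'=Y_U(r+1)$ and $v=\mathrm{sd}_r[Y']$. Note that $E_r[Y']=Y$.

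For the first product, apply Lemma 4 with
$$g_U=1-\frac{Y'^2}{R_{r+1}},\qquad \tilde g_U=1-\frac{2YY'-Y^2}{R_{r+1}}\ge g_U .$$
The factor of cell $U$ in that lemma is
$$1-\frac{Y^2+(1-\pi)v^2-2\beta_rYv}{R_{r+1}}\le1-\frac{(1-2\beta_r^2)Y^2}{R_{r+1}}\le1-\frac{Y^2}{R_r}.$$
Here we used $v^2/2-2\beta_rYv\ge-2\beta_r^2Y^2$ and $1-2\beta_r^2\ge e^{-4\beta_r^2}$.

For the second product, take $g_U=\tilde g_U=1+R_{r+1}\sqrt{Y'}$. By the Cauchy–Schwarz inequality,
$$E_r[\sqrt{Y'}]+\beta_r\,\mathrm{sd}_r[\sqrt{Y'}]\le\sqrt{1+\beta_r^2}\,\sqrt Y,$$
so the factor is at most $1+R_r\sqrt Y$. This proves the claim.

At $r=r^*$, the products in (9) equal the indicator of $\{X=0\}$ and $2^X$, respectively. The variables $Y_U(1)$ depend only on the seeds, so they are independent with means $q_U$. By Jensen's inequality, the means of the products at $r=1$ are at most $\prod_U(1-q_U^2/R)$ and $\prod_U(1+R\sqrt{q_U})$. This gives (8). **Q.E.D.**

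We can now show that every protocol fails with overwhelming probability if it stops too early.

**Proposition 4.** *Let $\eta\le1/8$ and $m\ge\max\{m_0,\kappa\}$. Suppose that*
$$N\le e^{\sqrt m},\qquad \kappa H_N\le10^{-5}m^2\log m .$$
*Then, for every protocol, there are initial values in $\{0,1\}$ and an admissible network for which the probability of $\epsilon$-consensus at time $k_{N+1}$ is at most $e^{-\sqrt m}$.*

*Proof.* Since $n\ge m/3$, the constant in Lemma 5 satisfies $R\le m^{1/30}$ for both groups. We first show that the groups remain regular, and then we examine the final estimates.

Fix a group and a window $r\le N$. Let $A_U$ be the event that some member of $U$ has $s_i(k_r)\le a_r^-$. By (6), we have $\sum_Uq_U\ge np/3$. There are at most $n/2$ cells, so $\sum_Uq_U^2\ge2np^2/9\ge m^{2/3}/14$. By (8), the first condition in (7) fails with probability at most $\exp(-m^{19/30}/14)$. The same bound holds for the second condition.

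Next, let $A_U$ be the event that some member of $U$ is outside the core. By (6), we have $\sum_Uq_U\le2np$, and so $\sum_U\sqrt{q_U}\le n\sqrt p$. If the core has fewer than $n/2$ members, then $X\ge n/6$. By (8) and Markov's inequality, this has probability at most $2^{-n/6}\exp(nm^{-1/20})$.

For $m\ge m_0$, each of these three bounds is at most $\exp(-m^{3/5})$. Hence, the network and the perturbed process coincide during all $N$ windows, except with probability $6N\exp(-m^{3/5})$.

Now select one agent in every cell. For $b\in\{0,1\}$, consider the reference process of $G_b$ with initial value $b$. Let $A_U$ be the event that the selected agent of $U$ ends within $\epsilon$ of $b$. Call $G_b$ *steady* if the average of the probabilities $q_U$ is at least $1/2$. This property does not involve the other group.

A group has at least $m/9$ cells. If $G_b$ is steady, then $\sum_Uq_U^2\ge m/36$, and by (8) some $A_U$ occurs in the perturbed process, except with probability $\exp(-m^{3/5})$. If $G_b$ is not steady, the same holds for the complements of the events $A_U$. Both statements are valid for either initial value of the other group. We distinguish two cases.

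- If some $G_b$ is not steady, give all agents the initial value $b$. Outside the exceptional events, some estimate ends farther than $\epsilon$ from $b$.
- If both groups are steady, give $G_0$ the value 0 and $G_1$ the value 1. Outside the exceptional events, two estimates end at least $1-2\epsilon>2\epsilon$ apart.

In both cases, the probability of $\epsilon$-consensus in the network is at most $(6N+2)\exp(-m^{3/5})$. For $m\ge m_0$, this is at most $e^{-\sqrt m}$. **Q.E.D.**

Combining the bounds, we obtain the optimal consensus time.

**Theorem 1.** *Let Assumption 3 hold, and let $m\ge4$, $\eta\le1/8$ and $\epsilon\in(0,1/4)$. Let $B_r=B$ for all $r$, with $\rho B\le\exp(m^{1/3})$. Then, the optimal consensus time over the networks satisfying Assumptions 1 and 2 obeys*
$$c\,\rho\,m^2B^2\log m\le T^*\le C\,\rho\,m^2B^2\log m .$$
*The constant $C$ depends only on $\epsilon$. The constant $c>0$ is absolute when $\sigma\ge\eta$, and it depends only on $\sigma/\eta$ otherwise. The same bounds hold if the estimates are required to be within $\epsilon$ of $\bar x(0)$.*

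*Proof.* We have $H_N=N/B$. The upper bound follows from Proposition 1 with $\delta=1/4$.

For the lower bound, note that $\rho\kappa\le7$ and $\kappa\le7$ when $\sigma\ge\eta$. Otherwise, $\rho=1$ and $\kappa$ depends only on $\sigma/\eta$. Suppose that a protocol succeeds in $N$ windows. If $m\ge\max\{m_0,\kappa\}$, then Proposition 4 gives
$$N\ge\min\big\{e^{\sqrt m},\;10^{-5}\kappa^{-1}Bm^2\log m\big\}.$$
Since $\rho B\le\exp(m^{1/3})$, both terms are at least $c\rho Bm^2\log m$. For the finitely many smaller values of $m$, the same bound follows from Proposition 3 after decreasing $c$. Multiplying by $B$ gives the result. Approximating the average implies $\epsilon$-consensus, so the lower bound applies to that task as well. **Q.E.D.**

### 3.4 Almost Sure Convergence

Finally, we determine how fast the windows may grow. To include algorithm (2), the converse below allows real-valued signals, as long as they are almost surely bounded in time. This holds automatically when the agents transmit estimates that converge.

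**Theorem 2.** *Let Assumption 3 hold, and let $m\ge4$ and $\eta\le1/2$.*

*(a) If $\sum_r1/B_r=\infty$, there is a protocol such that, for every initial vector and admissible network, $x_i(k)\to\bar x(0)$ almost surely for all $i$.*

*(b) If $\sum_r1/B_r<\infty$, no protocol with real-valued signals has the following property for every initial vector and every switch network: almost surely the signals are bounded and the estimates converge to a common limit $\gamma$, and $\min_ix_i(0)\le E[\gamma]\le\max_ix_i(0)$.*

*Proof.* (a) Run an infinite sequence of the randomized floods of Proposition 1(b), where flood $j$ has $h\ge32\rho m^2\log(2mj^2)$. This is possible because the series diverges. Each agent uses the estimate (4), computed from the floods completed so far. By Lemma 1 and the Borel–Cantelli lemma, almost surely all but finitely many floods are correct. By the strong law of large numbers, $\phi_i\to e^{-\bar x(0)}$ almost surely, and the claim follows.

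(b) Suppose that such a protocol exists. Give the groups the common initial values $b_0,b_1\in\{0,1\}$, and let $P$ and $Q$ be as in Section 3.2. For an integer $J\ge1$, let $\Omega_J$ be the event that all signals called for by the protocol lie in $[-J,J]$.

Clipping the signals to $[-J,J]$ changes neither law on $\Omega_J$. After an affine change of scale, the clipped protocol has signals in $[0,1]$ and a positive noise level, so Lemma 2 applies to it. Hence, $P$ and $Q$ have the same null subsets of $\Omega=\bigcup_J\Omega_J$. Since $P(\Omega)=1$, we have $Q(\Omega)>0$, and $P$ is equivalent to $Q(\cdot\mid\Omega)$.

The event $\Omega$ is the intersection of two events, one for each group. Therefore, under $Q(\cdot\mid\Omega)$, the groups are still independent, and the law of each depends only on its own initial value. Under this measure, the limits of $x_1(k)$ and $x_m(k)$ exist and are both equal and independent. Thus, they equal a constant $c(b_0,b_1)$. As the limit of $x_1(k)$, this constant does not depend on $b_1$. As the limit of $x_m(k)$, it does not depend on $b_0$. It follows that
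$$c(0,0)=c(0,1)=c(1,1).$$
By equivalence and Fubini's theorem, $\gamma=c(b_0,b_1)$ almost surely on almost every switch network. The condition on $E[\gamma]$ then gives $c(0,0)=0$ and $c(1,1)=1$, a contradiction. **Q.E.D.**

*Remark:* Windows of length about $r\log r$ allow exact averaging on all admissible networks. With windows of length about $r\log^2r$, no protocol can guarantee a random consensus, even if the network is prescribed and doubly stochastic and each agent always has exactly one neighbor.

## 4 Conclusion

We have studied the limits of all consensus protocols that use bounded signals and observe weighted averages with unknown weights in Gaussian noise. For state-dependent directed networks, in the parameter range of Theorem 1, the optimal time has order $m^2B^2\log m$. It is attained by a threshold rule and not by the linear algorithm. For growing windows, consensus can be guaranteed exactly when the reciprocal window lengths have an infinite sum.

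Several questions remain open. For prescribed networks, and for doubly stochastic networks, our results place the optimal time between the orders $mB^2$ and $m^2B^2\log m$, and we do not know its dependence on $m$. We also do not know whether the restriction on $\rho B$ in Theorem 1 can be removed, or how much time can be saved when the agents observe each link separately and can identify the sender.
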